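# Near-Optimal Depth of Transformers for Constrained Quadratic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many layers a transformer needs to solve a quadratic program (QP) to error $\varepsilon$. Tire, Zhang, Taga and Oymak showed that linear attention with ReLU layers emulates first-order methods for linearly constrained, $\ell_1$-regularized and $\ell_1$-constrained QPs. For condition number $\kappa$, such methods take on the order of $\kappa\log(1/\varepsilon)$ steps. For the same architecture and the same order of width, we reduce the depth to
$$\tilde O\big(k\min\{\sqrt\kappa,\sqrt n\}\big)+O\big(\log\log(1/\varepsilon)\big).$$
Here $n$ is the dimension, $k$ is the number of nonzero multipliers or nonzero coordinates of the solution, and the first term does not depend on $\varepsilon$. No margin or strict complementarity is assumed. We also prove unconditional lower bounds. For constant $\kappa$, polynomial size and numbers of magnitude $2^{\operatorname{poly}(n)}$, the optimal depth at accuracy $\varepsilon\ge 2^{-\operatorname{poly}(n)}$ is $\min\{k,\log(1/\varepsilon)\}$ up to polylogarithmic factors in $n$. As $\varepsilon\to0$ at fixed size, it is $\Theta(\log\log(1/\varepsilon))$.

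## 1 Introduction

Portfolio selection, sparse regression and model predictive control all lead to programs of the form
$$\min_x\ \tfrac12x^\top Ax+b^\top x\quad\text{subject to}\quad Cx\le d,$$
or to variants with an $\ell_1$ penalty or an $\ell_1$ budget. Tire et al. (2026) showed that a transformer can solve these programs when the rows of $A$ and $C$ are given as tokens. Each of their blocks performs one first-order step, so the depth grows linearly with the condition number and with the number of correct digits. For the $\ell_1$ budget, each step also contains an inner loop that is exact only in the limit.

Without constraints, Newton's iteration for the inverse does much better: $O(\log\kappa+\log\log(1/\varepsilon))$ layers suffice (Giannou et al., 2024). This leads to our question: *How much depth do the constraints cost?*

The natural plan is to find the active set and then invert a matrix. But the coordinates of the solution may lie at many arbitrarily small scales, so no fixed accuracy reveals the active set. A transformer is also a continuous function of its input, so it cannot make exact discrete choices. We avoid both difficulties by growing a subspace inside the unknown support, one direction at a time, without selecting any coordinate. Our contributions are:

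- **Doubly exponential accuracy under constraints.** After an $\varepsilon$-independent cost proportional to $k$, doubling the number of correct digits takes $O(1)$ more layers. This holds for all three constrained or nonsmooth classes, at linear width (Theorem 3.1).
- **Logarithmic dependence on conditioning.** One interior-point iteration, including its linear algebra, fits in $O(1)$ layers. This gives depth $\tilde O(\sqrt{n+m}\,\log(1/\varepsilon))$ for convex QPs with $m$ arbitrary linear constraints and a possibly singular $A$ (Corollary 3.5).
- **Nearly matching lower bounds.** Already at $\kappa=4$, a depth of about $\min\{k,\log(1/\varepsilon)\}$ is necessary, even with softmax heads. For linear attention, the $\log\log(1/\varepsilon)$ term is necessary as well (Theorem 3.2).

## 2 Related Work

**Transformers as Optimizers.** The closest work is Tire et al. (2026), whose problem classes and row-wise tokens we adopt. Other transformer constructions for $\ell_1$ problems use proximal gradient steps (Bai et al., 2023; Cheng et al., 2026), a LISTA variant (Liu et al., 2024) or momentum (Li et al., 2025). Their guarantees are at best geometric in depth. Giannou et al. (2024) implement the iteration of Schulz (1933) for least squares. They also approximate Newton's method for logistic regression, with width polynomial in $1/\varepsilon$. Among other architectures, the unrolled QP solver of Yang et al. (2024) converges geometrically. The graph networks of Qian and Morris (2025) use $O(n+m)$ message-passing steps for each interior-point iteration.

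**Finite Termination for QPs.** Martínez-Rubio et al. (2023) solve sign-constrained QPs with one conjugate direction per nonzero coordinate when the Hessian is an M-matrix. Our rounds follow the same outline for every positive definite Hessian. Certifying nonzero coordinates from an approximate solution is the proximity idea of Tardos (1986), extended to QPs by Granot and Skorin-Kapov (1990). Rescaling the residual problem is iterative refinement (Weber et al., 2019). We also borrow the symmetric rank-one update (Nocedal and Wright, 2006), non-restoring division, short-step path following (Nesterov and Nemirovskii, 1994), and the classical homogenization of a simplex constraint (cf. Wolfe, 1976). Our contribution is a combination of these tools that needs no branching or division and pays for high precision only once.

**Depth Lower Bounds.** Counting pieces along a line of inputs is the method of Mulmuley (1999) and Telgarsky (2016). In the presence of multiplications, the exact count is exponential in the square of the depth. We count approximate pieces, which removes this loss when magnitudes are bounded. Exponentially long solution paths are known for the Lasso (Mairal and Yu, 2012), and tent maps have been embedded in parametric QPs (Li et al., 2026). Our hard instance is a well-conditioned construction of this kind.

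## 3 Theoretical Results

### 3.1 Problem Setup

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf 1$ for the all-ones vector, $\mathbf e_i$ for basis vectors and $\circ$ for the entrywise product. Vector inequalities, $\min$ and $[z]_+=\max\{z,0\}$ act entrywise. The order $\preceq$ is the semidefinite order. Soft-thresholding is $\mathcal S_\theta(z)=[z-\theta]_+-[-z-\theta]_+$. Logarithms are in base 2.

**Quadratic programs.** Let $f(x)=\frac12x^\top Ax+b^\top x$ on $\mathbb R^n$. The classes are
$$\text{(LC)}\ \min_{Cx\le d}f(x),\qquad \text{(R)}\ \min_x f(x)+\lambda\|x\|_1,\qquad \text{(C)}\ \min_{\|x\|_1\le B}f(x).$$
The matrix $C$ has $m$ rows, and $m=0$ outside (LC). The numbers $\lambda,B>0$ are fixed and may appear in the weights. For $\kappa,K,k\ge1$, an instance is *$(\kappa,K,k)$-regular* if:

1. $\kappa^{-1}I\preceq A\preceq I$, and for (LC) also $\kappa^{-1}I\preceq CA^{-1}C^\top\preceq I$;
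2. those of $\|b\|,\|d\|,\lambda,B,1/B$ that occur are at most $K$;
3. at most $k$ multipliers are nonzero for (LC), and at most $k$ entries of the solution $x^\star$ are nonzero for (R) and (C).

The third condition is vacuous for $k=n$. The first forces $m\le n$; Corollary 3.5 and Proposition 3.8 treat any $m$. We put $\ell=\log(2(n+m)\kappa K)$ and write $\mathrm{poly}$ for a quantity $2^{O(\ell)}$.

**Transformers.** The rows of the state $Z$ are the tokens. A layer applies
$$Z\leftarrow Z+\sum_{\text{heads}}(ZW_Q)(ZW_K)^\top ZW_V,\qquad Z\leftarrow Z+[ZW_1+\mathbf 1c_1^\top]_+W_2+\mathbf 1c_2^\top,$$
in exact real arithmetic. Our constructions have $n+m$ tokens. Token $i$ holds row $i$ of $\left[\begin{smallmatrix}A&b\\C&d\end{smallmatrix}\right]$, the identifier $\mathbf e_i$, and zeros. The output $\hat x$ consists of $n$ designated entries of the final state. The lower bounds allow any input encoding that is affine in the data. A transformer has *size* $W$ if its numbers of tokens and heads and all dimensions of its weight matrices are at most $W$.

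**Table 1.** Earlier guarantees and the factor $\omega$ in Theorem 3.1.

| Program | Construction of Tire et al. (2026) | $\omega$ |
|---|---|---|
| (LC) | Arrow–Hurwicz, no rate stated | $\min\{\sqrt\kappa,\sqrt m\}$ |
| (R) | ISTA, $\tilde O(\kappa\log(1/\varepsilon))$ steps | $\min\{\sqrt\kappa,\sqrt n\}$ |
| (C) | Projected gradient, $\tilde O(\kappa\log(1/\varepsilon))$ steps, each with an inner limit | $\min\{\sqrt\kappa\log(2n),\sqrt n\}$ |

**Theorem 3.1 (Upper bound).** *For each of (LC), (R), (C) and each $\varepsilon\in(0,\frac14]$, there is a linear-attention transformer with $O(1)$ heads, size $O(n+m)$ and depth*
$$O\Big(\min\big\{\,k\omega\ell+\log\log(1/\varepsilon),\ \ \omega\,(\ell+\log(1/\varepsilon))\,\big\}\Big)$$
*such that $\|\hat x-x^\star\|\le\varepsilon$ on every $(\kappa,K,k)$-regular instance. It has $O(1)$ distinct layers, and $k$ and $\varepsilon$ determine only how often they are repeated. Its weights are bounded by $\mathrm{poly}$ and its states by $(\mathrm{poly}/\varepsilon)^{O(1)}$.*

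**Theorem 3.2 (Lower bounds).** *Let $\lambda=B=1$, $\varepsilon\le1/100$ and $4\le k\le n$, with $k\le m\le n$ for (LC). Suppose that a transformer of depth $D\ge1$ and size $W\ge n$ has error at most $\varepsilon$ on all $(4,n,k)$-regular instances of one of the three classes.*

*(a) If its weights, and its states on these instances, have entries bounded in absolute value by $\Lambda\ge2$, then*
$$D=\Omega\left(\frac{\min\{k,\log(1/\varepsilon)\}}{\log(W\log\Lambda)}\right).$$
*This holds for linear heads, softmax heads and any mixture of them.*

*(b) For linear attention, with no bound on magnitudes,*
$$D\ge\log_4\frac{\log(1/\varepsilon)}{\log W}-O(1)\qquad\text{and}\qquad D(D+\log W)=\Omega\big(\min\{k,\log(1/\varepsilon)\}\big).$$

When $W$, $\log\Lambda$ and $\log(1/\varepsilon)$ are polynomial in $n$, the denominator in (a) is $O(\log n)$. The networks of Theorem 3.1 belong to this class, and the two theorems then agree up to polylogarithmic factors in $n$. For example, at $k=m=n$ and $\varepsilon=2^{-n}$, class (LC) needs $\tilde\Theta(n)$ layers, whereas the unconstrained problem needs only $O(\log n)$.

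**Operations available to the network.** A *matrix program* has $O(1)$ variables, each a matrix with dimensions $O(n+m)$. An instruction loads a constant matrix, or performs an addition, subtraction, transposition, matrix product or entrywise ReLU. Loops run a prescribed number of times.

**Lemma 3.3.** *Each instruction is realized exactly by $O(1)$ layers with $O(1)$ heads and size $O(n+m)$. The same holds for multiplication by a scalar variable, $v\mapsto\operatorname{diag}(v)$, entrywise products of vectors, entrywise minima and maxima, $\|\cdot\|_1$ and $\mathcal S_\theta$.*

The proof is in Appendix A.1. From here on we count executed instructions. We often use the *Schulz step* $X\leftarrow2X-XHX$, which squares $I-HX$. If $\kappa^{-1}I\preceq H\preceq I$, then $O(\log(2\kappa)+\log\log(1/\delta))$ steps from $X=I$ give $(1-\delta)H^{-1}\preceq X\preceq H^{-1}$.

### 3.2 Convex QP via a Looped Interior-Point Block

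**Proposition 3.4.** *Let $H\succeq0$ be $N\times N$, let $\|H\|,\|g\|\le K$, and let $0<\eta\le1$. A loop of $O(1)$ instructions minimizes $\frac12y^\top Hy+g^\top y$ over $[-1,1]^N$ to additive error $\eta$ in $O(\sqrt N\log(2NK/\eta))$ passes.*

*Construction.* We follow the central path of the logarithmic barrier with short steps. The reciprocals of the slacks and the inverse Hessian change little in one step. We carry both along and repair them with a constant number of Schulz steps. The analysis is in Appendix A.2. ∎

**Corollary 3.5.** *Consider (LC) with any $A\succeq0$ and any $C$. Suppose that $A,b,C,d$ and both vectors of some KKT pair $(x^\star,y^\star)$ have norm at most $K$. For $\varepsilon\le\frac14$, a transformer of size $O(n+m)$ and depth $O(\sqrt{n+m}\,\log((n+m)K/\varepsilon))$ outputs $\hat x$ with $f(\hat x)\le f(x^\star)+\varepsilon$ and $\|[C\hat x-d]_+\|\le\varepsilon$.*

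*Proof.* After an affine change of variables, Proposition 3.4 minimizes $f(x)+\frac{1+K}{\varepsilon}\|Cx+s-d\|^2$ over $[-K,K]^n\times[0,2K^2]^m$ to error $\varepsilon$. With $z=C\hat x+\hat s-d$, this gives $f(\hat x)+\frac{1+K}\varepsilon\|z\|^2\le f(x^\star)+\varepsilon$. Since $x^\star$ minimizes the Lagrangian,
$$f(\hat x)\ge f(x^\star)-y^{\star\top}(C\hat x-d)\ge f(x^\star)-K\|z\|.$$
Thus $(1+K)\|z\|^2\le\varepsilon(\varepsilon+K\|z\|)$, which forces $\|z\|\le\varepsilon$. Finally, $C\hat x-d\le z$. ∎

### 3.3 Sign-Constrained QP via Sparse Rank-One Updates

All three classes will be reduced to
$$\text{(P)}\qquad w^\star=\arg\min_{w\in\mathbb R^N,\ w\ge0}\ \tfrac12w^\top Mw+q^\top w,\qquad \mu I\preceq M\preceq I,\quad\|q\|\le1.$$
The solution is positively homogeneous in $q$, so other known bounds on $\|q\|$ and $\|M\|$ are handled by scaling. A *coarse solver of cost $\omega\ge1$* for a family of matrices $M$ is a matrix program that, for every such $M$ and every $\|q\|\le1$, gets within distance $\eta$ of $w^\star$ in $O(\omega\log(2N/(\mu\eta)))$ instructions.

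**Lemma 3.6.** *There are coarse solvers of cost $\sqrt N$ and of cost $\mu^{-1/2}$. There is one of cost $\sqrt\chi\log(2N)$ for the matrices with $\chi^{-1}G\preceq M\preceq G$, where*
$$y^\top Gy=c\big(\|y'\|^2+\rho(\mathbf 1^\top y)^2\big),\qquad y=(y',y_0)\in\mathbb R^{N-1}\times\mathbb R,$$
*and $c,\rho>0$ are fixed.*

The first solver comes from Proposition 3.4, and the other two are accelerated projected gradient methods (Appendix A.3). The next proposition is the main step. It reaches arbitrary precision with $k+1$ calls to a coarse solver, each at fixed precision.

**Proposition 3.7.** *Let $\delta=2^{-2^J}$ for an integer $J\ge0$, and put $\gamma=\mu^{3/2}/(6\sqrt N)$ and $\eta=\gamma/(3\sqrt N)$. Suppose that at most $k$ entries of $w^\star$ exceed $\eta\delta$. Given a coarse solver of cost $\omega$, a matrix program gets within $2\delta/\mu$ of $w^\star$ in*
$$O\big((k+1)\,\omega\log(2N/\mu)+J\big)$$
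*instructions.*

*Construction.* Start from the matrix $X=0$ and perform $k+1$ rounds:

1. Put $w=-Xq$, $g=Mw+q$ and $r=\mu^{-1}\|\min(w,g)\|_1+\delta$.
2. Use the coarse solver to find $\hat u$ within $\eta$ of $u=(w^\star-w)/r$.
3. Put $v=\mathcal S_{2\eta}(\hat u)$, $p=v-XMv$ and $\pi=\max\{v^\top Mp,\gamma^2\}$.
4. Update $X\leftarrow X+pp^\top/\pi$.

The answer is $-Xq$. Thresholding keeps $X$ supported on at most $k$ coordinates. While the error is at least $\delta$, each round raises the rank of $X$, and this can happen at most $k$ times. The division in step 2 needs only a few digits. The division in step 4 is deferred to the end by carrying a common denominator. The full proof is in Appendix A.4. ∎

### 3.4 Linearly Constrained and Sparse QPs via Reduction to (P)

*Construction for Theorem 3.1.* For (LC), the dual problem has the form (P). For (R), we split $x=u-v$ and add the term $u^\top v/\kappa$, which vanishes at the solution and restores strong convexity. For (C), we also homogenize the budget constraint. Each reduction preserves sparsity up to one coordinate. The details are in Appendix A.5. ∎

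For (LC), only the nearly active constraints need to be linearly independent.

**Proposition 3.8.** *In the definition of regularity for (LC), replace the condition on $CA^{-1}C^\top$ by the following: $\|C\|\le1$, $\|x^\star\|\le K$, and $\|C_{\mathcal J}^\top y\|\ge\|y\|/K$ for all $y$, where $C_{\mathcal J}$ consists of the rows in $\mathcal J=\{i:(d-Cx^\star)_i\le1/K\}$. Then Theorem 3.1 holds for every $m$, with $\omega=\sqrt{n+m}$.*

*Construction.* Corollary 3.5 finds the constraints that are clearly inactive. We add a quadratic penalty on their multipliers, which leaves the dual solution unchanged and makes the dual strongly convex. See Appendix A.5. ∎

### 3.5 Depth Lower Bounds via Sign Patterns

Theorem 3.2(a) follows by comparing two counts. A well-conditioned QP can realize exponentially many sign patterns along a line, and a shallow transformer cannot.

**Proposition 3.9.** *For each $h\ge1$ there are a $2h\times2h$ matrix $\frac12I\preceq M\preceq I$ and an affine map $q(t)$, $|t|\le\frac16$, with the following properties. The solution $w^\star(t)=(u,v)$ of (P) satisfies $\|w^\star(t)\|_1\le\frac12$, and $\|q(t)\|_1\le\frac12$. For every $\sigma\in\{\pm1\}^h$ there is a $t$ with $\sigma_j(u_j-v_j)\ge24^{-h}$ for all $j$.*

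**Proposition 3.10.** *Let a transformer with linear or softmax heads have depth $D\ge1$ and size $W\ge2$. Let its input be affine in $t$ on a compact interval, and let its weights and states there be bounded by $\Lambda\ge2$. For $0<\xi\le1$ there are an integer $p=O(D\log(W\Lambda)+\log(1/\xi))$ and a partition into $(Wp)^{O(D)}$ intervals, on each of which every output entry is within $\xi$ of a polynomial of degree at most $p$.*

Each attention layer raises the degree. However, a bounded polynomial is close to one of low degree on every short subinterval, so we can reset the degree after each layer. The proofs are in Appendices A.6–A.8.

## 4 Conclusion

For well-conditioned QPs at high accuracy, constraints cost a transformer about one layer per nonzero multiplier or coordinate, up to logarithmic factors. Once this cost is paid, further precision is as cheap as it is for linear systems. Ill-conditioning costs at most a factor of about $\sqrt n\log\kappa$.

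These results concern expressivity in exact arithmetic and do not address training. We have not shown that the factor $\omega$ is necessary. We also leave open whether the $\log\log(1/\varepsilon)$ bound extends to (LC) with linearly dependent active constraints, where we prove only Corollary 3.5.

## A Proofs of the Results in Section 3

### A.1 Full Proof of Lemma 3.3

Let $T=n+m$. Divide the state into $O(1)$ registers of shape $T\times T$. One register holds the identifiers, that is, $I_T$. Each variable is padded with zeros and stored blockwise in $O(1)$ registers.

Since $z=[z]_+-[-z]_+$, the feed-forward sublayer can apply any tokenwise linear map. It can therefore copy, add, subtract and erase registers, and load a constant $F$ as $I_TF$. It can also apply ReLU. A head whose weights select registers $X,Y,V$ adds $XY^\top V$ to a chosen register. The choice $Y=I_T$ gives a product, and $X=V=I_T$ gives a transpose. A block operation consists of $O(1)$ such steps.

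The matrix $R_{ij}=1-(i-j)^2$ is a sum of three fixed outer products $\alpha_l\beta_l^\top$. For a scalar variable $c$, we can therefore form $cR=\sum_l\alpha_l\,c\,\beta_l^\top$ by matrix products. If $c\ge0$, then $[cR]_+=cI$. If $v\ge0$, then
$$\operatorname{diag}(v)=\big[v\mathbf 1^\top-(\mathbf 1^\top v)(\mathbf 1\mathbf 1^\top-I)\big]_+.$$
Signed $c$ and $v$ are split into positive and negative parts. The remaining operations follow from $u\circ v=\operatorname{diag}(u)v$, $\min(u,v)=u-[u-v]_+$ and $|u|=[u]_++[-u]_+$. ∎

### A.2 Full Proof of the Interior-Point Construction

In this proof, $f(y)=\frac12y^\top Hy+g^\top y$ and $z_i=1-y_i^2$. Let $\phi=-\sum_i\ln z_i$ and $F_t=tf+\phi$. Then
$$\partial_i\phi=2y_i/z_i,\qquad \mathcal H:=\nabla^2F_t(y)=tH+2\operatorname{diag}\big((1+y_i^2)/z_i^2\big).$$
Write $\|u\|_y^2=u^\top\mathcal Hu$, let $\|\cdot\|_y^*$ be the dual norm, and put $\nu=\|\nabla F_t(y)\|_y^*$. Since $2y_i^2\le1+y_i^2$, every vector $a$ satisfies
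$$\|a\circ\nabla\phi\|_y^*\le\|a\|.\tag{1}$$

The function $F_t$ is self-concordant. We use the following fact (Nesterov and Nemirovskii, 1994, Theorem 2.1.1). If $s=\|u\|_y<1$, then $y+u\in(-1,1)^N$ and
$$(1-s)^2\mathcal H\preceq\nabla^2F_t(y+u)\preceq(1-s)^{-2}\mathcal H.\tag{2}$$
Integrating (2) along the segment gives
$$\|\nabla F_t(y+u)-\nabla F_t(y)-\mathcal Hu\|_y^*\le s^2/(1-s).\tag{3}$$

**The loop.** Start from $t=1/(100K)$, $y=0$, $r=\mathbf 1$ and $X=I/2$. With $\alpha=1/(50\sqrt N)$, repeat:

1. Apply $r\leftarrow r\circ(2\mathbf 1-z\circ r)$ four times.
2. Form $\tilde{\mathcal H}=tH+2\operatorname{diag}((1+y_i^2)r_i^2)$, and apply $X\leftarrow2X-X\tilde{\mathcal H}X$ four times.
3. Put $u=-X(t(Hy+g)+2r\circ y)$. Update $y\leftarrow y+u$ and $t\leftarrow(1+\alpha)t$.

**The invariant.** We claim that every pass starts with $y\in(-1,1)^N$ and
$$\nu\le0.04,\qquad\|\mathbf 1-z\circ r\|\le\tfrac12,\qquad0.8\,\mathcal H^{-1}\preceq X\preceq1.2\,\mathcal H^{-1}.$$
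This holds initially. After step 1, $\|\mathbf 1-z\circ r\|\le2^{-16}$, so $\tilde{\mathcal H}$ is within a factor $1\pm10^{-4}$ of $\mathcal H$. The eigenvalues of $\tilde{\mathcal H}X$ then lie in $[\frac12,\frac32]$. After step 2, $X$ is therefore within a factor $1\pm10^{-3}$ of $\mathcal H^{-1}$.

By (1), the gradient used in step 3 has error at most $2^{-16}$ in the dual norm. Hence $\|u+\mathcal H^{-1}\nabla F_t\|_y\le10^{-3}$ and $\|u\|_y\le0.05$. By (2) and (3), the value of $\nu$ at the new $y$ and the old $t$ is at most
$$(10^{-3}+0.05^2/0.95)/0.95<0.004.$$
Increasing $t$ only decreases dual norms, and $\nabla F_{(1+\alpha)t}=(1+\alpha)\nabla F_t-\alpha\nabla\phi$. By (1), the new $\nu$ is at most $1.02\cdot0.004+\alpha\sqrt N<0.04$.

By (2), the new Hessian lies between $0.9\mathcal H$ and $1.14\mathcal H$, which gives the third inequality of the invariant. For the second, put $p_i=u_i/z_i$. The relative change in $z_i$ is $-2y_ip_i-z_ip_i^2$. Since $2\sum_i(1+y_i^2)p_i^2\le0.05^2$, the vector of these changes has norm at most $0.06$. This proves the claim.

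**The objective gap.** Let $y+u$ now be a minimizer of $f$ on the box, and put $a^2=tu^\top Hu$. Let $p_j\ge-1$, $j\le2N$, be the relative changes of the slacks $1\pm y_i$ along $u$. Then $\nabla\phi^\top u=-\sum_jp_j$ and $\|u\|_y\le a+\sum_j|p_j|$. Therefore
$$t\big(f(y)-f(y+u)\big)=-\nabla F_t^\top u+\nabla\phi^\top u-\tfrac{a^2}2\le\nu a-\tfrac{a^2}2+\sum_j(\nu|p_j|-p_j)\le3N.$$
It suffices to reach $t\ge3N/\eta$, which takes the stated number of passes.

**Magnitudes.** We have $|\partial_iF_t|\le\nu\sqrt{\mathcal H_{ii}}\le0.04(\sqrt{tK}+2/z_i)$. If $|y_i|\ge\frac12$, this gives $1/z_i=O(1+tK\sqrt N)$. Otherwise $1/z_i\le\frac43$. Also $\mathcal H\succeq2I$. All variables are thus bounded by $(2NK/\eta)^{O(1)}$. ∎

### A.3 Full Proof of the Construction for the Coarse Solvers

Complementarity gives $w^{\star\top}Mw^\star=-q^\top w^\star$. Hence $\|w^\star\|\le1/\mu$ and $w^{\star\top}Mw^\star\le1/\mu$. A feasible point with objective gap at most $\mu\eta^2/2$ is within $\eta$ of $w^\star$. Proposition 3.4 on the box $[0,1/\mu]^N$ therefore gives cost $\sqrt N$.

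Now let $G$ be any fixed matrix with $\chi^{-1}G\preceq M\preceq G$. From $w_0=z_0=0$, iterate
$$w_{j+1}=\arg\min_{w\ge0}\ (Mz_j+q)^\top w+\tfrac12\|w-z_j\|_G^2,\qquad z_{j+1}=w_{j+1}+\tfrac{\sqrt\chi-1}{\sqrt\chi+1}(w_{j+1}-w_j).$$
By Beck (2017, Theorem 10.42), applied in the inner product of $G$, the gap at $w_j$ is at most
$$(1-\chi^{-1/2})^j\Big(\text{gap at }0+\tfrac1{2\chi}\|w^\star\|_G^2\Big)\le(1-\chi^{-1/2})^j/\mu.$$
For $G=I$ and $\chi=1/\mu$, the step is a ReLU. This gives cost $\mu^{-1/2}$.

For the matrix $G$ of Lemma 3.6, the step minimizes $\frac12\|y'\|^2+\frac\rho2(\mathbf 1^\top y)^2-a^\top y'-a_0y_0$ over $y\ge0$, where $(a,a_0)=(Gz_j-Mz_j-q)/c$. With $\theta=\rho\mathbf 1^\top y$, the optimality conditions are
$$y'=[a-\theta\mathbf 1]_+,\qquad y_0=\theta/\rho-\mathbf 1^\top y'\ge0,\qquad\theta\ge a_0,\qquad(\theta-a_0)y_0=0.$$
Let $s_j$ be the sum of the $j$ largest entries of $a$, with $s_0=0$. Then $y_0=\min_j\{(j+1/\rho)\theta-s_j\}$. The conditions therefore hold for
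$$\theta=\max\Big\{a_0,\ \max_{0\le j<N}\frac{s_j}{j+1/\rho}\Big\}.$$

For $j\ge1$ we have $s_j=\min_i\{ja_i+\sum_l[a_l-a_i]_+\}$. Indeed, each term is an upper bound, and the $j$-th largest entry attains it. The table $Y$ of these terms takes $O(1)$ instructions. Its minima over $i$ take $\lceil\log N\rceil$ repetitions of $Y\leftarrow\min(Y,\Pi Y)$, $\Pi\leftarrow\Pi^2$, starting from the cyclic shift $\Pi$. The maximum over $j$ is computed in the same way. One exact step thus takes $O(\log(2N))$ instructions. ∎

### A.4 Full Proof of the Construction for Sign-Constrained QP

The map $w\mapsto[w-Mw-q]_+$ is a $(1-\mu)$-contraction with fixed point $w^\star$. The difference between $w$ and its image is $\min(w,Mw+q)$. Consequently,
$$\mu\|w-w^\star\|\le\|\min(w,Mw+q)\|\le2\|w-w^\star\|,\qquad\|w^\star(q)-w^\star(q')\|\le\|q-q'\|/\mu.\tag{4}$$
Write $e=w^\star-w$ and $g^\star=Mw^\star+q$. In every round, (4) gives
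$$\|e\|<r\le2\sqrt N\|e\|/\mu+\delta.\tag{5}$$
We first analyze the rounds as stated in Section 3.3, and then implement them.

**Support.** Let $S=\{i:w_i^\star>\eta\delta\}$. We claim that $X$ always vanishes outside $S\times S$. Suppose this holds at the start of a round, and let $i\notin S$. Then $w_i=0$, so $0\le u_i=w_i^\star/r\le\eta$. Hence $|\hat u_i|\le2\eta$ and $v_i=0$. So $p$ is supported on $S$, which proves the claim. We also have
$$\|v-u\|\le\eta+2\eta\sqrt N\le\gamma.\tag{6}$$
Since $g^\star$ vanishes on $S$, we have $Xg^\star=0$. Thus $w=XMw^\star$.

**Monotonicity.** Put $E=I-M^{1/2}XM^{1/2}$, $\tilde w=M^{1/2}w^\star$ and $\tilde v=M^{1/2}v$. Then
$$M^{1/2}e=E\tilde w,\qquad\pi=\max\{\tilde v^\top E\tilde v,\gamma^2\},\qquad E_{\rm new}=E-\frac{E\tilde v\tilde v^\top E}{\pi}.$$
If $E\succeq0$, the Cauchy–Schwarz inequality gives $(a^\top E\tilde v)^2\le\pi\,a^\top Ea$ for all $a$. By induction from $E=I$,
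$$0\preceq E_{\rm new}\preceq E\preceq I\tag{7}$$
in every round. In particular, $\|X\|\le1/\mu$. By (5) and (6), $\|v\|\le1+\gamma$, so $\gamma^2\le\pi\le2$.

**Progress.** Suppose that $E$ is an orthogonal projector and $\|e\|\ge\delta$. By (5), $\|u\|\ge\mu/(3\sqrt N)$, so $\|M^{1/2}u\|\ge2\gamma$. The vector $M^{1/2}u$ lies in the range of $E$. By (6), $\|E\tilde v\|\ge\gamma$, and so $\pi=\|E\tilde v\|^2$. Thus $E_{\rm new}$ is an orthogonal projector whose rank is one less, and the rank of $X$ grows by one.

The rank of $X$ never exceeds $|S|\le k$. So one of the $k+1$ rounds starts with a projector $E$ and with $\|e\|<\delta$. At that moment $\tilde w^\top E\tilde w=\|M^{1/2}e\|^2<\delta^2$. By (7), this quadratic form never increases. At the end, therefore,
$$\mu\|e\|^2\le\tilde w^\top E^2\tilde w\le\tilde w^\top E\tilde w<\delta^2.\tag{8}$$

**Division at an unknown scale.** Before the first round we compute $\delta$ and $1/\delta$ by $J$ squarings. Let $s\ge\delta/2$ and $|a_0|\le s$. Define
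$$\beta_j=\max\{-1,\min\{1,4a_j/\delta\}\},\qquad a_{j+1}=2a_j-\beta_js.$$
We claim that $|a_j|\le s$ for all $j$. By symmetry, take $0\le a_j\le s$. Clearly $a_{j+1}\ge-s$. If $\beta_j=1$, then $a_{j+1}\le s$. Otherwise $a_{j+1}\le2a_j<\delta/2\le s$. This proves the claim.

It follows that $\sum_{j<i}2^{-j-1}\beta_j$ lies in $[-1,1]$ and is within $2^{-i}$ of $a_0/s$. Computing it takes $O(i)$ instructions, also for a vector of numerators, whatever the size of $s$.

**Implementing step 2.** Let $\bar w=\min(w,r\mathbf 1)/r$ and $\bar g=\min(g,r\mathbf 1)/r$. Both lie in $[-1,1]^N$, because $w,g\ge\min(w,g)\ge-r\mathbf 1$. We have
$$r(u+\bar w)=\min(w^\star,\ e+r\mathbf 1),\qquad r(Mu+\bar g)=\min(g^\star,\ Me+r\mathbf 1).$$
By (5), the second argument of each minimum is positive. The two vectors are therefore nonnegative and complementary. This says that $u+\bar w$ solves (P) with the linear term $\bar g-M\bar w$, whose norm is at most $2\sqrt N$.

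We compute $\bar w$ and $\bar g$ to Euclidean error $\mu\eta/8$ by the division routine. We run the coarse solver on the resulting linear term to error $\eta/2$, and subtract the computed $\bar w$. By (4), the total error is at most $\eta/4+\eta/2+\eta/8<\eta$. This takes $O(\omega\log(2N/\mu))$ instructions.

**Implementing step 4.** The program stores the pair $(\sigma X,\sigma)$ for some $\sigma\in[\frac12,1]$, starting from $(0,1)$. By positive homogeneity it computes $\sigma w$, $\sigma g$ and $\sigma r$ exactly. It obtains $\bar w$ and $\bar g$ from these, using the denominator $s=\sigma r\ge\delta/2$. Given $v$, it computes $\sigma p$ and $\sigma\pi$ exactly, and then forms
$$\tfrac12\Big((\sigma\pi)(\sigma X)+(\sigma p)(\sigma p)^\top,\ \ \sigma\cdot\sigma\pi\Big)=\tfrac{\sigma^2\pi}2\,(X_{\rm new},1).$$
The new $\sigma$ lies in $[\gamma^2/8,1]$. Multiplying both members of the pair by $2-\sigma$ leaves $X$ unchanged and squares $1-\sigma$. After $O(\log(1/\gamma))$ repetitions, $\sigma\ge\frac12$ again. Step 4 is thus carried out with no error.

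After the last round, $J$ further repetitions give $1-\sigma\le\delta$. The program outputs $-(\sigma X)q$. By (8), its error is at most $\delta\|X\|+\delta/\sqrt\mu\le2\delta/\mu$. Outside the coarse solver, all variables are bounded by $(2N/\mu)^{O(1)}/\delta$. ∎

### A.5 Full Proof of the Constructions for (R), (C) and (LC)

In each case we obtain, after scaling, an instance of (P) with $N=O(n+m)$ and $1/\mu\le\mathrm{poly}$. An error of $\varepsilon/\mathrm{poly}$ in (P) will give error $\varepsilon$ in $x^\star$.

The second depth bound of Theorem 3.1 then follows from one run of a coarse solver. The first follows from Proposition 3.7, with the least $J$ such that $\delta\le\varepsilon/\mathrm{poly}$. For this $J$ we have $\delta\ge(\varepsilon/\mathrm{poly})^2$ and $J=O(\log(2\ell)+\log\log(1/\varepsilon))$. The program text has constant length, and $k,\varepsilon$ enter only through loop counts. Together with the magnitude bounds above, Lemma 3.3 gives the remaining claims.

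**Class (R).** For $w=(u,v)\in\mathbb R^{2n}$ and $x=u-v$, define $M_0$ by
$$w^\top M_0w=x^\top Ax+\tfrac2\kappa u^\top v=x^\top(A-\kappa^{-1}I)x+\kappa^{-1}\|w\|^2.$$
Since $\|x\|^2\le2\|w\|^2$, we have $\kappa^{-1}I\preceq M_0\preceq2I$. Put $F(w)=\frac12w^\top M_0w+b^\top(u-v)$.

For $w\ge0$ we have $F(w)\ge f(x)$ and $\mathbf 1^\top w\ge\|x\|_1$. Both are equalities when $w=([x]_+,[-x]_+)$. Hence $F(w)+\lambda\mathbf 1^\top w$ is minimized over $w\ge0$ at $([x^\star]_+,[-x^\star]_+)$, which has at most $k$ nonzero entries. This is (P) with $\mu=1/(2\kappa)$. Lemma 3.6 gives cost $O(\min\{\sqrt\kappa,\sqrt n\})$.

**Class (C).** For the same reason, $w^\star=([x^\star]_+,[-x^\star]_+)$ is the minimizer of $F$ over $\{w\ge0:\mathbf 1^\top w\le B\}$. Let $a=(b,-b)/B$ and $\rho=8\kappa K^4\ge4\kappa\|a\|^2$. For $y=(y',y_0)\in\mathbb R^{2n+1}$ and $\tau=\mathbf 1^\top y$, define
$$Q(y)=y'^\top M_0y'+2\tau\,a^\top y'+\rho\tau^2,\qquad G_0(y)=\|y'\|^2+\rho\tau^2.$$
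We have $|2\tau a^\top y'|\le\|y'\|^2/(2\kappa)+\rho\tau^2/2$. Therefore $G_0/(2\kappa)\le Q\le3G_0$ and $Q\ge\rho\tau^2/2$. Since $y_0=\tau-\mathbf 1^\top y'$, the eigenvalues of $G_0$ lie in $[1/\mathrm{poly},\mathrm{poly}]$.

We minimize $\frac12Q(y)-\mathbf 1^\top y$ over $y\ge0$. Write $y=\tau\hat y$ with $\hat y$ in the unit simplex. The best $\tau$ is $1/Q(\hat y)$, with value $-1/(2Q(\hat y))$. On the simplex, $Q(\hat y)=2F(B\hat y')/B^2+\rho$. The minimizer $y^\star$ therefore satisfies
$$w^\star=B\,(y^\star)'/(\mathbf 1^\top y^\star),\qquad1/\mathrm{poly}\le\mathbf 1^\top y^\star\le\tfrac14,$$
and has at most $k+1$ nonzero entries. Lemma 3.6, with $\chi=6\kappa$, gives cost $O(\min\{\sqrt\kappa\log(2n),\sqrt n\})$. The final division takes $O(\ell+\log\log(1/\varepsilon))$ scalar Schulz steps.

**Class (LC).** The multiplier vector $y^\star$ solves (P) with
$$M=CA^{-1}C^\top,\qquad q=CA^{-1}b+d,$$
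and $x^\star=-A^{-1}(b+C^\top y^\star)$. Here $\|C\|\le1$, because $CC^\top\preceq M$.

In these formulas we replace $A^{-1}$ by a Schulz approximation of relative error $\delta/\mathrm{poly}$. This costs $O(\ell+J)$ instructions, once. The resulting pair $(\tilde M,\tilde q)$ has $(2\kappa)^{-1}I\preceq\tilde M\preceq I$. The vector $y^\star$ solves (P) for the pair $(\tilde M,\ q+(M-\tilde M)y^\star)$. By (4), the solution for $(\tilde M,\tilde q)$ is within $\eta\delta$ of $y^\star$ if the polynomial is large enough. At most $k$ of its entries exceed $\eta\delta$, as Proposition 3.7 requires. Lemma 3.6 gives cost $O(\min\{\sqrt\kappa,\sqrt m\})$. This completes the proof of Theorem 3.1. ∎

**Proof of Proposition 3.8.** The vector $y^\star$ is supported on $\mathcal J$, so $\|y^\star\|\le K\|Ax^\star+b\|\le2K^2$. Apply Corollary 3.5 with accuracy $\varepsilon_0$ to obtain $\bar x$. Strong convexity of the Lagrangian gives $\|\bar x-x^\star\|^2\le2\kappa(1+2K^2)\varepsilon_0$. Hence some $\varepsilon_0=1/\mathrm{poly}$ ensures $\|\bar x-x^\star\|\le1/(4K)$.

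Let $\Delta=\operatorname{diag}([d-C\bar x-\mathbf 1/(4K)]_+)$. Its entries vanish on active constraints and are at least $1/(2K)$ outside $\mathcal J$. Thus $\Delta y^\star=0$, and $y^\star$ also solves (P) for $(M+\Delta,q)$. Moreover,
$$y^\top(M+\Delta)y\ge\|C^\top y\|^2+\frac{\|y_{\mathcal J^c}\|^2}{2K},\qquad\|y_{\mathcal J}\|\le K\big(\|C^\top y\|+\|y_{\mathcal J^c}\|\big).$$
The eigenvalues of $M+\Delta$ therefore lie in $[1/\mathrm{poly},\mathrm{poly}]$. The argument for (LC) now applies to this matrix, with the interior-point coarse solver. ∎

### A.6 Full Proof of Proposition 3.9

Let $\alpha=1/6$ and $\rho=\alpha/4=1/24$. For $w=(u,v)\in\mathbb R^{2h}$, put
$$z_1=t,\qquad z_j=\alpha(u_{j-1}+v_{j-1}-2\rho^{j-1})\quad(j\ge2),\qquad F(w)=\tfrac12\|w\|^2-\sum_{j=1}^hz_j(u_j-v_j).$$
We have $|\sum_{j\ge2}(u_{j-1}+v_{j-1})(u_j-v_j)|\le\|w\|^2$, so the Hessian of $F$ has spectrum in $[\frac23,\frac43]$. Let $M$ and $q(t)$ be the Hessian and the linear term of $\frac34F$.

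Put $\varphi_j=\alpha(u_{j+1}-v_{j+1})$ for $j<h$, and $\varphi_h=0$. The optimality conditions on $w\ge0$ are
$$u_j=[z_j+\varphi_j]_+,\qquad v_j=[-z_j+\varphi_j]_+.\tag{9}$$
Let $\beta=|t|+\sum_{j\ge2}2\alpha\rho^{j-1}<\frac14$. Then $\|q(t)\|_1\le2\beta<\frac12$. Summing $u_j+v_j\le|z_j|+2|\varphi_j|$ gives $\|w^\star\|_1\le3\alpha\|w^\star\|_1+\beta$. Hence $\|w^\star\|_1<\frac12$.

Given $\sigma$, set $\sigma_{h+1}=1$, $c_{h+1}=0$, $c_h=2$ and
$$c_{j-1}=2+\tfrac14\sigma_j(c_j-\alpha\rho\,\sigma_{j+1}c_{j+1}),\qquad j=h,\dots,2.$$
By induction, $c_1,\dots,c_h\in[1,3]$. Let $a_j=\rho^jc_j$. Take $(u_j,v_j)=(a_j,0)$ if $\sigma_j=1$, and $(0,a_j)$ otherwise. Then $|\varphi_j|\le\rho^j/48$.

The recursion says that $z_j=\sigma_j(a_j-\varphi_j)$ for $j\ge2$. We make this true for $j=1$ by choosing $t=\sigma_1(a_1-\varphi_1)$, which satisfies $|t|\le4\rho=\frac16$. Now
$$[\sigma_jz_j+\varphi_j]_+=a_j,\qquad[-\sigma_jz_j+\varphi_j]_+=[2\varphi_j-a_j]_+=0.$$
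So (9) holds, and $\sigma_j(u_j-v_j)=a_j\ge24^{-h}$. ∎

### A.7 Full Proof of Proposition 3.10

We measure errors entrywise. On states with entries at most $\Lambda+1$ in absolute value, every sublayer is $\Gamma$-Lipschitz for some $\Gamma=(W\Lambda)^{O(1)}$. We take $\Gamma\ge\Lambda+1$, and enlarge it by a constant power where needed.

We maintain a piecewise polynomial approximation to the state, of degree at most $p$ and with error at most 1. It need not be continuous. At the input it is exact. Consider one layer and one piece.

**Attention.** A linear head maps the approximation to polynomials of degree at most $3p$.

A softmax head applies a row-wise softmax to scores $s_{ij}(t)$ of degree at most $2p$. Cut the piece at the roots of all nonzero polynomials of the forms $s_{ij}-s_{ij'}$ and $s_{ij}-s_{ij'}+p$. Over all heads, this makes $O(W^4p)$ cuts. On each new piece, every row has a fixed maximizing index, and we subtract that score from the row. Each shifted score then stays in $[-p,0]$ or stays at most $-p$.

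In the first case, replace its exponential by the Taylor polynomial of degree $6p$. In the second, replace it by 0. The error is at most $\exp(-p)$ in both cases. For $p\ge\ln(2W)$, the approximate row sum $s$ lies in $[\frac12,2W]$, and
$$\Big|\frac1s-\frac1{2W}\sum_{0\le j<4Wp}\Big(1-\frac s{2W}\Big)^j\Big|\le2\exp(-p).$$
For either type of head, the attention sublayer is thus reproduced to error $\Gamma2^{-p}$ by polynomials of degree at most $\Delta=(Wp)^{O(1)}$.

**Resetting the degree.** Each of these polynomials $P$ is within 1 of an entry of the true state, so $|P|\le\Lambda+1$ on its piece. Rescale the piece to $[-1,1]$. Markov's inequality states that $\max|P'|\le\Delta^2\max|P|$ there. Iterating it gives $|P^{(p)}|\le\Delta^{2p}(\Lambda+1)$.

Cut the piece into $4\Delta^2$ equal parts. On each part, the Taylor polynomial of degree $p-1$ is within $(\Lambda+1)2^{-p}$ of $P$.

**Feed-forward sublayer.** There are at most $W^2$ pre-activations, each of degree at most $p$. After cutting at the roots of the nonzero ones, the sublayer is affine on each piece and preserves the degree bound.

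**Totals.** One layer multiplies the number of pieces by $(Wp)^{O(1)}$. It changes an error $\epsilon_j$ into $\epsilon_{j+1}\le\Gamma^2(\epsilon_j+2\cdot2^{-p})$. All errors, including those within a layer, are thus at most $\Gamma^{O(D)}2^{-p}$. For a suitable $p=O(D\log(W\Lambda)+\log(1/\xi))$ this is at most $\xi\le1$, which also justifies the bounds used in the induction. ∎

### A.8 Full Proof of Theorem 3.2

Let $h=\min\{\lfloor k/4\rfloor,\lfloor\log_{24}(1/(4\varepsilon))\rfloor\}$. Then $h\ge1$, $h=\Omega(\min\{k,\log(1/\varepsilon)\})$ and $\varepsilon\le24^{-h}/4$. Put $N=2h$ and take $M,q(t)$ from Proposition 3.9. The gradient $g^\star=Mw^\star+q$ satisfies $0\le g^\star\le\mathbf 1$.

**Embedding.** We place this family in each class. Unused variables receive an identity block in $A$ and zeros in $b$.

- For (LC), take $A=M$, $b=q$, $C=-[I_m\ 0]/\sqrt2$ and $d=0$. The solution is $w^\star$, and $\frac12I\preceq CA^{-1}C^\top\preceq I$.
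- For (R), take $A=M$ and $b=q-\mathbf 1$. The negative gradient at $w^\star$ is $\mathbf 1-g^\star\in\partial\|w^\star\|_1$. So the solution is $w^\star$.
- For (C), use $2N$ variables, with
$$A=\operatorname{diag}\Big(M-\frac{\mathbf 1\mathbf 1^\top}{4N},\ \frac14I_N\Big),\qquad b=\Big(q-\mathbf 1,\ -\Big(1+\frac1{4N}\Big)\mathbf 1\Big).$$
Let $s=\mathbf 1^\top w^\star/N$, $\theta=1+s/4$ and $x=(w^\star,(1/N-s)\mathbf 1)$. Then $x\ge0$ and $\|x\|_1=1$. The negative gradient at $x$ is $(\theta\mathbf 1-g^\star,\theta\mathbf 1)\in\theta\,\partial\|x\|_1$. So $x$ is the solution.

All these instances are $(4,n,k)$-regular and affine in $t$.

**Part (a).** We may assume $D\le h$. Apply Proposition 3.10 with $\xi=24^{-h}/8$, so that $p=O(h\log(W\Lambda))$. The resulting piecewise polynomials approximate each $u_j-v_j$ to error $2\varepsilon+2\xi<24^{-h}$. By Proposition 3.9, they realize all $2^h$ sign vectors.

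On one interval, $h$ polynomials of degree at most $p$ realize at most $hp+1$ vectors in $\{\pm1\}^h$. Hence
$$2^h\le(Wp)^{O(D)}(hp+1).$$
Since $h\le W$, this gives $h=O(D\log(W\log\Lambda))$.

**Part (b).** With linear heads, each layer at most triples the degree in the line parameter. Its ReLUs cut each piece at no more than $W^2\Delta$ points, where now $\Delta=3^D$. Along any line, the output is therefore exactly piecewise polynomial, with degree at most $\Delta$ and at most $(2W^2\Delta)^D$ pieces. The same count of sign vectors gives $h=O(D(D+\log W))$.

For the other bound, let $A=\operatorname{diag}(a,1,\dots,1)$ with $a\in[\frac12,1]$. Take $b=-\frac32\mathbf e_1$ for (R) and $b=-\frac12\mathbf e_1$ otherwise, with $C,d$ as above. These instances are regular, and $x_1^\star=1/(2a)$.

Some piece has length $l\ge\frac12(2W^2\Delta)^{-D}$. Take the finite difference of order $\Delta+1$ across this piece, with step $s=l/(\Delta+1)$ and nodes $a_i\le1$. It annihilates the network's output. For $1/(2a)$, its absolute value is
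$$\frac{(\Delta+1)!\,s^{\Delta+1}}{2\prod_ia_i}\ge\frac12\Big(\frac l3\Big)^{\Delta+1}.$$
The two functions differ by at most $\varepsilon$, so this quantity is at most $2^{\Delta+1}\varepsilon$. Therefore
$$\log(1/\varepsilon)=O\big(3^DD(D+\log W)\big)=O(4^D\log W),$$
which is the claimed bound. ∎
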